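# Group LASSO for Two-Layer ReLU Networks: Neuron Apportionment and the Cost of Grouping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group LASSO selects the inputs of a neural network by penalizing the Euclidean norm of the weights leaving each input. In linear models, grouping saves samples. We ask whether it does so for two-layer ReLU networks, and what it does with spare neurons. Suppose that the data come from $r$ neurons depending on $s$ of $p$ Gaussian inputs. We prove that the estimator of any fixed width $m\ge r$ stably reconstructs the network from order $\log p$ samples. It splits each true neuron into equal copies, whose numbers solve an integer apportionment problem. For well-conditioned networks with comparable row norms, the necessary and sufficient sample size as $p\to\infty$ is of order $rs\log p$ at every width, whereas the linear theory suggests $s(r+\log p)$. In particular, Group LASSO can need $r$ times as many samples as the plain LASSO. We also show that no symmetric convex penalty restores the linear rate, that doubling the width can divide the sample size by order $r$ for unbalanced networks, and that the width can reverse the ranking of the variables.

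## I. Introduction

Consider a regression model $y=f(x)+\xi$ with $x\in\mathbb R^p$, where $f$ depends on only $s$ of the inputs. When each input carries $r$ coefficients, it is natural to select those coefficients together, as Group LASSO does [2]. For linear models the gain is well understood. With a standard Gaussian design, order $s(r+\log p)$ samples suffice, so the cost $\log p$ of searching is paid once per relevant input [3]. Related gains hold in multi-task regression [4], [5], although block penalties can be harmful when the tasks share few variables [6].

The same penalty is widely applied to the first layer of a neural network [7]. Existing theory gives prediction bounds [8], [10] and selection consistency [9], and phase transitions in variable selection have been observed experimentally with related penalties [11]. Exact recovery of the neurons has been studied mainly under weight decay, using convex reformulations and dual certificates [12]–[14].

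The closest work is that of Li, Wang, and Ding [1]. They consider the class

$$\mathcal F_m=\Big\{x\mapsto\sum_{l=1}^m a_l\,\mathrm{relu}(w_l^\top x+b_l):\ a_l\in\{\pm1\},\ w_l\in\mathbb R^p,\ b_l\in\mathbb R\Big\}$$

and minimize the entrywise $\ell_1$ norm of the weights, with $m$ equal to the true width. Their identification guarantee uses order $\log^4p$ samples. They suggest Group LASSO as an alternative, because the weight matrix is row-sparse, and leave its analysis open.

This paper studies two questions about that alternative. First, what does it do when the fitted network is wider than the true one? Second, does grouping save any samples?

Both answers come from one observation. Replacing a neuron by $k$ copies, each scaled by $1/k$, preserves the function and the $\ell_1$ norm, but divides that neuron's contribution to every squared row norm by $k$. The true neurons therefore compete for the $m$ available positions. An irrelevant input, in contrast, can be spread over all $m$ positions at once. It receives a larger discount than the relevant inputs, and this costs a factor $r$ in sample size.

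The group penalty is not additive over neurons, and its optimal value involves an integer program, so the convex reformulations above do not apply. Our main tool is a certificate that also assigns a price to each position in the network.

Section II states the results, Section III gives three examples, and Section IV concludes. The proofs are in the Appendices.

## II. Main result

### A. Notation

For a matrix $W$, we write $w_l$ for a column and $w_{i,\cdot}$ for a row. The entrywise $\ell_1$ norm is $\|W\|_1$, the number of nonzero entries is $\|W\|_0$, and

$$\Omega(W)=\sum_i\|w_{i,\cdot}\|_2 .$$

We put $\theta_l=(w_l,b_l)$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure, and a subscript $n$ denotes their empirical versions. The extreme entries of a vector $k$ are $k_{\min}$ and $k_{\max}$.

### B. Formulation

We use the model of [1]. The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,I_p)$ vectors, $p\ge2$, and

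$$y_\nu=f^\star(x_\nu)+\xi_\nu,\qquad f^\star(x)=\sum_{j=1}^r a_j^\star\,\mathrm{relu}(w_j^{\star\top}x+b_j^\star),\qquad \frac1n\sum_{\nu=1}^n\xi_\nu^2\le\sigma^2 .$$

Here $a_j^\star\in\{\pm1\}$, and the errors may depend on the inputs. Let $\mathcal S$ index the nonzero rows of $W^\star$, and let $s=|\mathcal S|$. These rows, the signs, and the biases stay fixed as $n$ and $p$ vary.

For a width $m\ge r$, the Group LASSO estimator solves

$$\min_{f\in\mathcal F_m}\ \Omega(W)\qquad\text{subject to}\qquad\|y-f\|_n\le\sigma. \tag{1}$$

If the $j$-th true neuron is split into $k_j$ equal copies, the row norms and the penalty become

$$\rho_i(k)=\Big(\sum_{j=1}^r\frac{w_{ij}^{\star2}}{k_j}\Big)^{1/2},\qquad \psi(k)=\sum_{i\in\mathcal S}\rho_i(k).$$

Let $\psi_m$ be the minimum of $\psi(k)$ over positive integer vectors with sum $m$. We call any minimizer an *apportionment*.

### C. Main result

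**Assumption 1.** The hyperplanes $\{x:w_j^{\star\top}x+b_j^\star=0\}$ are distinct, and $\sum_jt_ja_j^\star w_j^\star\ne0$ for every nonzero vector $t$ of nonnegative integers.

**Remark 1 (Discussion of Assumption 1).** The assumption holds for linearly independent weights, and for almost every choice of parameters even when $r>s$. Its second part excludes the known ambiguity caused by $\mathrm{relu}(t)-\mathrm{relu}(-t)=t$ [17]. Some such condition is needed. For three coplanar unit vectors at $120^\circ$, with positive signs and zero biases, negating all the weights changes neither the function nor the penalty.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $m\ge r$ and $\delta>0$. There are $c_1,c_2,c_3>0$, depending only on the true network, $m$, and $\delta$, such that the following holds with probability at least $1-\delta$ whenever $n\ge c_2\log p$ and $\sigma\le c_3$.*

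*The neurons of every solution of (1) can be partitioned into groups $\mathcal G_1,\dots,\mathcal G_r$ whose sizes $k_j$ form an apportionment, with*

$$\sum_{j=1}^r\Big\|\sum_{l\in\mathcal G_j}\hat\theta_l-\theta_j^\star\Big\|_2+\sum_{i\notin\mathcal S}\|\hat w_{i,\cdot}\|_2\le c_1\sigma, \tag{2}$$

$$\hat a_l=a_j^\star\quad\text{and}\quad\|\hat w_l-w_j^\star/k_j\|_2^2\le c_1\sigma\qquad(l\in\mathcal G_j). \tag{3}$$

When $\sigma=0$, we call this conclusion *exact recovery*. Only the sum of the biases in a group can be recovered exactly, since small shifts with sum zero do not change the fit on a finite sample.

**Remark 2 (Interpretation of Theorem 1).** Group LASSO uses every spare neuron as a copy of a true one. When $s=1$, it minimizes $\sum_jw_j^{\star2}/k_j$. This is the Huntington–Hill rule for allotting $m$ legislative seats to states with populations $|w_j^\star|$ [18]. When the true neurons have disjoint supports, $\psi(k)=\sum_j\|w_j^\star\|_1k_j^{-1/2}$, so for large $m$ the group sizes are asymptotically proportional to $\|w_j^\star\|_1^{2/3}$.

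**Corollary 1 (Variable selection).** *On the event of Theorem 1, every row satisfies $\big|\|\hat w_{i,\cdot}\|_2-\rho_i(k)\big|\le c_1'\sigma$, with $c_1'$ independent of $n$, $p$, and $\sigma$. For sufficiently small $\sigma$, the rows of norm greater than $c_1'\sigma$ are exactly those in $\mathcal S$.*

### D. Elaboration on the main result

We now determine how the sample size depends on $r$, $s$, and $m$. Fix $B\ge1$.

**Assumption 2.** The matrix $W^\star$ has $r$ singular values in $[1,B]$, and $|b_j^\star|\le B$ for all $j$.

**Assumption 3.** The Euclidean norms of any two nonzero rows of $W^\star$ differ by a factor of at most $B$.

Assumption 2 implies Assumption 1. Neither assumption restricts the number of nonzero entries in a relevant row.

**Theorem 2.** *There are $c,C>0$, depending only on $B$, with the following property. Suppose that Assumptions 2 and 3 hold, fix $m\ge r\ge2$, and let $\sigma=0$ and $n\to\infty$.*

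*(a) If $n\ge C\,rs\log p$, exact recovery holds with probability tending to one.*

*(b) If $n\le c\,rs\log p$, then with probability tending to one every solution has $\Omega(\hat W)\le\psi_m/2$, and exact recovery fails.*

To compare the two penalties we need a benchmark for the plain LASSO, which follows from the same lemmas.

**Proposition 1.** *Suppose that Assumption 2 holds, $m=r$, $\sigma=0$, and $n\to\infty$. Replace $\Omega(W)$ by $\|W\|_1$ in (1). If $n\ge C(B)\|W^\star\|_0\log p$, then with probability tending to one every solution is the true network up to permutation.*

Since $s\le\|W^\star\|_0\le rs$, grouping never improves on this benchmark by more than a constant under Assumptions 2 and 3. It loses a factor of order $r$ when each input feeds a single neuron.

**Remark 3 (Sketch of the proof).** For Theorem 2(b), we spread a linear interpolant over all $m$ neurons. For Theorem 2(a), we construct a bounded linear map $\mathcal T$ that reads off $W^\star$ from $f^\star$. We then show that every width-$m$ network $f$ on the relevant inputs, with weights $V$, satisfies

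$$\Omega(V)\ge\psi_m-C\sqrt{rs/m}\,\|\mathcal T(f-f^\star)\|_{\mathrm F}.$$

Weights $U$ on the irrelevant inputs can account for a discrepancy of only about $\sqrt{m\log p/n}\,\Omega(U)$. When $n\ge Crs\log p$, they therefore cost more than they save.

### E. Other convex penalties

One might hope that another way of grouping restores the linear rate. Call a penalty $\mathcal R:\mathbb R^{p\times m}\to[0,\infty)$ *symmetric convex* if it is convex, vanishes exactly at zero, and is invariant under row permutations, column permutations, and sign changes of entries. This includes the LASSO, Group LASSO, sparse Group LASSO, $\ell_1/\ell_\infty$, and elastic net penalties. Let $\mathrm{sd}(y)$ be the empirical standard deviation of the responses.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, if $m\ge2$ and $p\ge2sn$, the following holds with probability at least $1-se^{-cn}$. For every $\sigma\ge0$ and every symmetric convex penalty used in place of $\Omega$ in (1), every solution satisfies*

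$$\sum_{i\in\mathcal S}\|\hat w_{i,\cdot}\|_1\le C\,\mathrm{sd}(y)\sqrt{\frac{n}{\log(p/(sn))}} .$$

Take $W^\star$ with orthonormal columns and entries $\pm s^{-1/2}$ on $\mathcal S$, so that every relevant row is full. Then $\|W^\star\|_1=r\sqrt s$ and $\mathrm{Var}\,f^\star\le r$. Even without noise, retaining half of the true $\ell_1$ weight requires order $rs\log(p/(sn))$ samples, for every such penalty. This is similar in spirit to the limits of convex regularization for simultaneously structured signals [16].

## III. Examples

### A. An additive network

Let $f^\star(x)=\sum_{j=1}^s\mathrm{relu}(x_j)$, so that $r=s$ and $B=1$. The plain LASSO at the true width succeeds with order $s\log p$ samples. Group LASSO needs order $s^2\log p$ samples at every width.

### B. A network for which width saves samples

Spare neurons cannot rescue the plain LASSO. A cheaper interpolant remains available at larger widths, and splitting does not reduce the $\ell_1$ norm of the true network. Group LASSO behaves differently when the rows are unbalanced. Consider the orthonormal network

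$$f^\star(x)=\mathrm{relu}\Big(r^{-3/2}\sum_{i=1}^{r^3}x_i\Big)+\sum_{j=1}^{r-1}\mathrm{relu}(x_{r^3+j}),\qquad s=r^3+r-1 .$$

**Proposition 2.** *Let $r\ge2$, $\sigma=0$, and $n\to\infty$. For absolute constants $c,C>0$, each of the following holds with probability tending to one. At width $m=r$, exact recovery fails if $n\le c\,rs\log p$. At width $m=2r-1$, it holds if $n\ge Cs\log p$.*

### C. A reversal of variable importance

Row norms are used as importance scores in [1]. Let

$$f^\star(x)=\mathrm{relu}(x_1)+\mathrm{relu}\big(2(x_2+\dots+x_{33})\big),\qquad\psi(k)=k_1^{-1/2}+64k_2^{-1/2}.$$

The apportionment is $(1,1)$ at $m=2$ and $(1,16)$ at $m=17$. By Corollary 1, the noiseless Group LASSO scores of $(x_1,x_2)$ are $(1,2)$ in the first case and $(1,1/2)$ in the second. Recovery is exact at both widths, but the rankings are opposite.

## IV. Concluding remarks

Group LASSO identifies a sparse two-layer ReLU network without knowing its width. For balanced, well-conditioned networks, it pays the factor $\log p$ once for each pair of a relevant input and a true neuron.

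The results concern global minimizers with output weights $\pm1$. The constants in Theorem 1 are not explicit. Those in Theorem 2 depend only on $B$, but we do not quantify how fast its probabilities converge. The order of the sample size for $r>s$, and for general unbalanced networks, remains open.

## Appendix A. Analysis: proofs of Theorems 1 and 2(a)

Fix the true network and $m$. Consider a sequence of problems with

$$n\to\infty,\qquad\sigma\to0,\qquad\limsup\sqrt{\log p/n}\le\gamma<\infty .$$

We write "w.h.p." for "with probability tending to one". All events depend only on the inputs, and all $o(1)$ terms are uniform over the networks considered.

Write $x=(x_{\mathcal S},z)$. Split $W$ into its relevant rows $V$ and irrelevant rows $U$, with columns $v_l$ and $u_l$, and identify $W^\star$ with its relevant rows. From now on, $L^2$ consists of functions of $x_{\mathcal S}$.

Call a network *admissible* if it is feasible for (1) and $\Omega(W)\le\psi_m$. Equal splittings of the true network are feasible, so every solution is admissible. An admissible network satisfies

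$$\|f-f^\star\|_n\le2\sigma,\qquad \|W\|_1\le\sqrt m\,\psi_m,\qquad\frac{\|U\|_1}{\sqrt m}\le\Omega(U)\le\psi_m-\Omega(V). \tag{4}$$

Let $\bar f\in L^2$ be obtained from $f$ by clipping every bias to $[-n,n]$ and then averaging over $z$. Let $D_j=\mathbb 1\{w_j^{\star\top}x+b_j^\star>0\}$. For $\Delta\in\mathbb R^{(s+1)\times r}$, define

$$g_\Delta=\sum_ja_j^\star D_j\,\Delta_j^\top(x_{\mathcal S},1),$$

and let $\Delta^w$ be the first $s$ rows of $\Delta$. The map $\Delta\mapsto g_\Delta$ is injective. Indeed, near a point lying only on the $j$-th hyperplane, the two affine pieces of $g_\Delta$ differ by $\pm\Delta_j^\top(x_{\mathcal S},1)$. Let $\Lambda$ be the smallest constant such that $\|\Delta^w\|_{\mathrm F}\le\Lambda\|g_\Delta\|$ for all $\Delta$.

For real $t\in(0,\infty)^r$, put

$$\lambda_j(t)=-\partial_j\psi(t)=\frac1{2t_j^2}\sum_{i\in\mathcal S}\frac{w_{ij}^{\star2}}{\rho_i(t)},\qquad\Gamma(t)^2=\sum_{i\in\mathcal S}\sum_j\frac{w_{ij}^{\star2}}{t_j^2\rho_i(t)^2}\le\frac s{t_{\min}} .$$

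The number $\lambda_j$ is the marginal value of a position to the $j$-th true neuron.

We use five lemmas, proved in Appendices B–D. The first two are probabilistic.

**Lemma 1.** *Fix $R$ and a mean-zero $\chi\in L^2$. W.h.p., every feasible network with $\|W\|_1\le R$ satisfies*

$$|\langle\chi,\bar f-f^\star\rangle|\le6\gamma\|\chi\|\,\|U\|_1+o(1).$$

**Lemma 2.** *Let $\epsilon_n\to0$. W.h.p., the following holds for every feasible network partitioned into nonempty groups such that $a_l=a_j^\star$ and $\|\theta_l-\theta_j^\star/|\mathcal G_j|\|_1\le\epsilon_n$ for $l\in\mathcal G_j$. With $\Delta_j=\sum_{l\in\mathcal G_j}(v_l,b_l)-\theta_j^\star$,*

$$\|g_\Delta\|\le3\sigma+(3\gamma+o(1))\|U\|_1 .$$

The other three are deterministic.

**Lemma 3.** *Under Assumption 2, for every $A\ge1$ there is a linear map $\mathcal T:L^2\to\mathbb R^{s\times r}$, vanishing on constants and of norm at most $C(A,B)$, with the following properties.*

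*(a) $\mathcal Tf^\star=W^\star$ and $\mathcal Tg_\Delta=\Delta^w$. In particular, $\Lambda\le C(A,B)$.*

*(b) For every network, $\mathcal T\bar f=VK^\top$ for some $K\in\mathbb R^{r\times m}$, and each $l$ has an index $j(l)$ with*

$$|K_{j(l),l}|+A\sum_{j\ne j(l)}|K_{jl}|\le1. \tag{5}$$

**Lemma 4.** *Let $K\in\mathbb R^{r\times m}$ satisfy $\sum_j|K_{jl}|\le1$ for all $l$, and put $\kappa_j=\sum_l|K_{jl}|$. For all $V$ and all $t\in(0,\infty)^r$,*

$$\Omega(V)\ge\psi(t)+\langle\lambda(t),t-\kappa\rangle-\tfrac32\Gamma(t)\|VK^\top-W^\star\|_{\mathrm F}.$$

**Lemma 5.** *Under Assumptions 2 and 3, there are $L,A\ge1$ and $\varepsilon>0$, depending only on $B$, such that:*

*(a) Every apportionment satisfies $k_{\max}\le Lk_{\min}$.*

*(b) For every nonnegative integer vector $k$ with sum $m$, some $t\in(0,\infty)^r$ satisfies*

$$t_{\min}\ge\varepsilon m/r,\qquad\max_j\lambda_j(t)\le A\min_j\lambda_j(t),\qquad\psi(t)+\langle\lambda(t),t-k\rangle\ge\psi_m .$$

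### A. A criterion for recovery

We show that the conclusion of Theorem 1 holds w.h.p. under two conditions:

- (i) W.h.p., $\gamma\|U\|_1=o(1)$ for all admissible networks.
- (ii) $12\gamma\Lambda\sqrt m\,\Gamma(k)\le1$ for every apportionment $k$.

*Step 1: localization.* For a standard Gaussian scalar $\zeta$, let

$$h_{v,b,\tau}(x_{\mathcal S})=\mathbb E_\zeta\,\mathrm{relu}(v^\top x_{\mathcal S}+b+\tau\zeta)-\mathrm{relu}(b).$$

This family extends continuously to $b=+\infty$ and $b=-\infty$, with values $v^\top x_{\mathcal S}$ and $0$. It is bounded in absolute value by $|v^\top x_{\mathcal S}|+\tau$. Up to a constant, $\bar f$ is a signed sum of such functions with $\tau_l=\|u_l\|_2$.

Apply Lemma 1 to an orthonormal basis of the mean-zero functions. By (i) and a diagonal argument, there are events of probability tending to one on which each coefficient of $\bar f-f^\star$ tends to zero, uniformly over admissible networks.

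Take any sequence of admissible networks on these events. Pass to a subsequence on which the signs are constant and $v_l$, $\tau_l$, and $b_l\in[-\infty,\infty]$ converge. The limits satisfy

$$\sum_la_lh_{v_l,b_l,\tau_l}=f^\star+\text{constant}. \tag{6}$$

A term on the left is continuously differentiable unless $v_l\ne0$, $\tau_l=0$, and $b_l$ is finite. Let $\mathcal G_j$ collect the nonsmooth terms with $(v_l,b_l)=\alpha_l\theta_j^\star$ for some $\alpha_l\ne0$, and let $k_j=|\mathcal G_j|$. Comparing gradient jumps across the $j$-th hyperplane gives

$$\sum_{l\in\mathcal G_j}a_l|\alpha_l|=a_j^\star. \tag{7}$$

Hence $k_j\ge1$ and $\sum_{l\in\mathcal G_j}\alpha_l^2\ge1/k_j$. Since $\psi$ is strictly decreasing in each coordinate, the limit satisfies $\Omega(V)\ge\psi(k)\ge\psi_m$.

Admissibility forces equality throughout. Thus the groups contain all $m$ neurons, $k$ is an apportionment, $a_l=a_j^\star$, $|\alpha_l|=1/k_j$, and $\Omega(U)\to0$.

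Let $t_j$ be the fraction of negative $\alpha_l$ in $\mathcal G_j$. Then (6) gives $\sum_jt_ja_j^\star w_j^\star=0$. These fractions are rational, so Assumption 1 forces $t=0$. The sequence was arbitrary, so w.h.p. all admissible networks satisfy the hypothesis of Lemma 2 for some $\epsilon_n\to0$, with group sizes forming an apportionment.

*Step 2: the error bound.* Let $\bar V=W^\star+\Delta^w$ be the matrix of group sums, and put $\bar\rho_i=(\sum_j\bar v_{ij}^2/k_j)^{1/2}$. Then

$$\|v_{i,\cdot}\|_2^2=\bar\rho_i^2+\sum_j\sum_{l\in\mathcal G_j}(v_{il}-\bar v_{ij}/k_j)^2. \tag{8}$$

The function $\sum_i\bar\rho_i$ is convex in $\bar V$. At $W^\star$, its value is $\psi_m$ and its gradient has norm $\Gamma(k)$. By (4), Lemma 2, and (ii), for large $n$,

$$\Omega(U)+\sum_{i\in\mathcal S}\big(\|v_{i,\cdot}\|_2-\bar\rho_i\big)\le\Gamma(k)\|\Delta^w\|_{\mathrm F}\le3\Gamma(k)\Lambda\sigma+\tfrac12\Omega(U).$$

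Every term on the left is nonnegative, so each is $O(\sigma)$. Lemma 2 and injectivity give $\|\Delta\|_{\mathrm F}=O(\sigma)$, which proves (2). The row norms are bounded, so the double sum in (8) is $O(\sigma)$, which proves (3). The implied constants depend only on the true network and $m$.

### B. Proof of Theorem 1 and Corollary 1

Take $c_1$ from Step 2. If no suitable $c_2,c_3$ existed, there would be a sequence with $n/\log p\to\infty$, $\sigma\to0$, and failure probability greater than $\delta$. For this sequence we may take $\gamma=0$, so (i) and (ii) hold. This is a contradiction. Corollary 1 follows from (2), (3), and (8), since $\rho_i(k)>0$ on $\mathcal S$. ∎

### C. Proof of Theorem 2(a)

Here $C_1,C_2$ depend only on $B$. Take $A$ from Lemma 5 and $\mathcal T$ from Lemma 3. Apply Lemma 1 to $\chi=\mathcal T^*M$, with $M$ in a finite $1/2$-net of the unit sphere of $\mathbb R^{s\times r}$. W.h.p., every admissible network satisfies

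$$\|VK^\top-W^\star\|_{\mathrm F}\le C_1\gamma\|U\|_1+o(1). \tag{9}$$

Let $k_j$ count the neurons with $j(l)=j$, and take $t$ from Lemma 5(b). By (5),

$$\langle\lambda(t),\kappa\rangle=\sum_l\sum_j\lambda_j(t)|K_{jl}|\le\sum_l\lambda_{j(l)}(t)=\langle\lambda(t),k\rangle .$$

Lemmas 4 and 5(b) therefore give

$$\Omega(V)\ge\psi_m-\tfrac32\sqrt{\frac{rs}{\varepsilon m}}\,\|VK^\top-W^\star\|_{\mathrm F}.$$

Together with (4) and (9), this yields $\Omega(U)\le C_2\gamma\sqrt{rs}\,\Omega(U)+o(1)$. Taking $\gamma=(Crs)^{-1/2}$ with $C$ large proves (i).

By Lemma 5(a), every apportionment satisfies $m\Gamma(k)^2\le Lrs$. Since $\Lambda\le C(A,B)$, condition (ii) also holds for large $C$. ∎

### D. Proof of Proposition 1

Every solution has $\|W\|_1\le\|W^\star\|_1$. Use Lemma 3 with $A=1$, for which (9) holds as before. By (5),

$$\|V\|_1\ge\|VK^\top\|_1\ge\|W^\star\|_1-\|W^\star\|_0^{1/2}\|VK^\top-W^\star\|_{\mathrm F}.$$

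If $\gamma\|W^\star\|_0^{1/2}$ is small enough in terms of $B$, then (9) gives $\|U\|_1=o(1)$.

Now repeat Step 1. Since $m=r$, identity (7) alone forces every group to be a singleton with $a_l=a_j^\star$ and $|\alpha_l|=1$. Assumption 1 again gives $\alpha_l=1$. Lemma 2 then yields

$$\|U\|_1\le\|W^\star\|_0^{1/2}\|\Delta^w\|_{\mathrm F}\le\tfrac12\|U\|_1 .$$

Hence $U=0$ and $\Delta=0$. ∎

## Appendix B. Proofs of Lemmas 1 and 2 (irrelevant inputs)

### A. Proof of Lemma 1

Let $\chi_\nu$ be the sample values of $\chi$ minus their mean. Their root mean square $e_n$ tends to $\|\chi\|$ in probability. W.h.p., all input entries are smaller than $n/R$ in absolute value. Clipping the biases then changes the fitted values only by a constant, which is orthogonal to $(\chi_\nu)$.

Condition on the relevant inputs. For fixed $v$, $b$, and $t\le R$, put $\ell_\nu=v^\top x_{\nu,\mathcal S}+b$ and

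$$Y=\sup_{\|u\|_1\le t}\Big|\frac1n\sum_\nu\chi_\nu\big[\mathrm{relu}(\ell_\nu+u^\top z_\nu)-\mathbb E_z\,\mathrm{relu}(\ell_\nu+u^\top z)\big]\Big| .$$

Symmetrization and the contraction inequality [20, Ch. 4 and 6] each cost a factor of two. By the symmetry of $z_\nu$,

$$\mathbb EY\le4t\,\mathbb E\Big\|\frac1n\sum_\nu\chi_\nu z_\nu\Big\|_\infty\le4te_n\sqrt{\frac{2\log(2p)}n}.$$

As a function of the Gaussian entries, $Y$ is $Re_n/\sqrt n$-Lipschitz. When $e_n$ is bounded, it exceeds its mean by $n^{-1/4}$ with probability at most $e^{-c\sqrt n}$.

Take a union bound over a grid of spacing $1/n$ in $\|v\|_1\le R$, $|b|\le n$, and $t\le R$. The grid has polynomial size in $n$. Rounding $t$ upward and using the Lipschitz property in $(v,b)$ gives $Y\le6\gamma t+o(1)$ for all these parameters simultaneously.

Sum over the neurons with $t=\|u_l\|_1$, and use $\|f-f^\star\|_n\le2\sigma$. This gives

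$$\Big|\frac1n\sum_\nu\chi_\nu(\bar f-f^\star)(x_{\nu,\mathcal S})\Big|\le6\gamma\|U\|_1+o(1),$$

where in the last two bounds we have normalized $\|\chi\|=1$.

Finally, the functions $\chi h_{v,b,\tau}$ are continuous in a parameter ranging over a compact set, and they have the integrable envelope $R|\chi|(1+\|x_{\mathcal S}\|_2)$. By the uniform law of large numbers, the left side equals $|\langle\chi,\bar f-f^\star\rangle|+o(1)$. ∎

### B. Proof of Lemma 2

The functions $g=g_\Delta$ form a fixed finite-dimensional space. W.h.p., all input columns have bounded empirical norm, and uniformly in $g$, $j$, and $i\notin\mathcal S$,

$$\|g\|_n=(1+o(1))\|g\|,\qquad\|g^2\|_n=O(\|g\|^2),\qquad|\langle g,D_jz_i\rangle_n|\le(2\gamma+o(1))\|g\|_n. \tag{10}$$

Here $z_i$ denotes the $i$-th coordinate. The first two statements follow from the law of large numbers. For the third, condition on the relevant inputs. The supremum over $\|g\|_n\le1$ has mean $O(n^{-1/2})$ and is $n^{-1/2}$-Lipschitz in the $i$-th column. Gaussian concentration and a union bound over at most $rp$ pairs give the claim.

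Let $I$ be the set of samples on which some neuron $l\in\mathcal G_j$ has an activation different from $D_j$. On such a sample,

$$|\theta_j^{\star\top}(x,1)|\le\big|(|\mathcal G_j|\theta_l-\theta_j^\star)^\top(x,1)\big| .$$

The right side has empirical norm $O(\epsilon_n)$, so it exceeds $\sqrt{\epsilon_n}$ on a vanishing fraction of the samples. By the Glivenko–Cantelli theorem, the left side is at most $\sqrt{\epsilon_n}$ on a vanishing fraction. Thus $|I|=o(n)$, and (10) gives $\|g\mathbb 1_I\|_n=o(1)\|g\|_n$.

Outside $I$ we have $f-f^\star=g+h$, where $h=\sum_ja_j^\star D_j\sum_{l\in\mathcal G_j}u_l^\top z$ and $\|h\|_n=O(\|U\|_1)$. Therefore

$$\begin{aligned}\|g\|_n^2&=\langle g\mathbb 1_{I^c},f-f^\star\rangle_n+\langle g\mathbb 1_I,g+h\rangle_n-\langle g,h\rangle_n\\&\le\|g\|_n\big[2\sigma+o(1)\|g\|_n+(2\gamma+o(1))\|U\|_1\big].\end{aligned}$$

Rearranging proves the lemma. ∎

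## Appendix C. Proof of Lemma 3 (reading off the neurons)

High-order Hermite test functions were used to isolate teacher neurons in [15], and Hermite tensors appear in [1]. Here we need a version that interpolates exactly, allows biases, and has a norm independent of $r$ and $s$.

Let $e_j=w_j^\star/\|w_j^\star\|_2$, and let $e_j'$ be the dual basis in their span. The matrices with columns $e_j$ and $e_j'$ both have operator norm at most $B$. Also $e_j'-e_j\perp e_j$, so $\|2e_j-e_j'\|_2=\|e_j'\|_2\le B$. For odd $q\ge7$, define the degree-$q$ polynomials

$$P_j(d)=\langle d,e_j\rangle^{q-4}\langle d,e_j'\rangle^2\langle d,2e_j-e_j'\rangle^2 .$$

For a unit vector $d$, choose $j$ maximizing $\alpha=|\langle d,e_j\rangle|$. Let $d^\perp$ be the component of $d$ orthogonal to $e_j$. If $q$ is large in terms of $B$, then

$$|P_j(d)|=\alpha^{q-4}\big(\alpha^2-\langle d^\perp,e_j'\rangle^2\big)^2\le\max\{\alpha^q,\ B^4\alpha^{q-4}(1-\alpha^2)^2\}\le\alpha^2 .$$

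For $j'\ne j$, we have $\|e_j\pm e_{j'}\|_2^2\ge2/B^2$. The parallelogram law and the choice of $j$ give

$$|\langle d,e_{j'}\rangle|\le\eta:=\big(1-1/(2B^2)\big)^{1/2}.$$

Moreover, $\sum_{j'\ne j}\langle d,e_{j'}'\rangle^2\le B^2\|d^\perp\|_2^2$. Choosing $q$ so that $AB^4\eta^{q-4}\le1$, we obtain

$$|P_j(d)|+A\sum_{j'\ne j}|P_{j'}(d)|\le\alpha^2+(1-\alpha^2)=1. \tag{11}$$

For $f\in L^2$, let $\tilde f(c)=\mathbb Ef(x_{\mathcal S}+c)$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $c_j=-b_j^\star e_j/\|w_j^\star\|_2$. Define the $j$-th column of $\mathcal Tf$ by

$$(\mathcal Tf)_j=\frac{a_j^\star}{\phi^{(q-1)}(0)}\,\big[P_j(\nabla)\nabla\tilde f\,\big](c_j).$$

*The norm.* The tensors $T_N=\nabla^N\tilde f(0)$ are the Hermite coefficients of $f$, so $\|f\|^2=\sum_N\|T_N\|_{\mathrm F}^2/N!$. Expand the entire function $\tilde f$ at zero. The $N$-th term of $[P_j(\nabla)\nabla\tilde f](c_j)$ contracts $T_{N+q+1}/N!$ with $N$ copies of $c_j$ and the $q$ vectors defining $P_j$. One of these vectors is $e_j$, and every tensor $T$ satisfies $\sum_j\|T[e_j]\|_{\mathrm F}^2\le B^2\|T\|_{\mathrm F}^2$. Since $\|c_j\|_2\le B$,

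$$\|\mathcal Tf\|_{\mathrm F}\le\frac{\|f\|}{|\phi^{(q-1)}(0)|}\sum_{N\ge0}\frac{B^{N+5}\sqrt{(N+q+1)!}}{N!}=C(A,B)\|f\| .$$

*The action on a neuron.* Let $f=\mathrm{relu}(v^\top x_{\mathcal S}+b)$ with $v\ne0$, and put $d=v/\|v\|_2$. Then $\nabla\tilde f(c)=v\,\Phi(d^\top c+b/\|v\|_2)$. Hence $(\mathcal Tf)_j=a_j^\star H_j(v,b)\,v$, where

$$H_j(v,b)=P_j(d)\,\frac{\phi^{(q-1)}(d^\top c_j+b/\|v\|_2)}{\phi^{(q-1)}(0)} .$$

Because $q-1$ is even, the Fourier transform of $\phi^{(q-1)}$ has constant sign. The ratio therefore has absolute value at most one.

Averaging over $z$ only randomizes $b$. So (11) proves (b), with $K_{jl}$ equal to $a_j^\star a_l$ times the average of $H_j$. If $v_l=0$, take the $l$-th column of $K$ to be zero.

Finally, $H_j(\theta_{j'}^\star)=\mathbb 1\{j=j'\}$, which gives $\mathcal Tf^\star=W^\star$. The gradient of $H_j$ vanishes at every $\theta_{j'}^\star$. For $j'=j$ this point is a maximum, and otherwise the squared factor $\langle d,e_j'\rangle^2$ vanishes there. Differentiating the neurons in $L^2$ at the true parameters now gives $\mathcal Tg_\Delta=\Delta^w$. ∎

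## Appendix D. Proofs of Lemmas 4 and 5 (apportionment)

### A. Proof of Lemma 4

Put $M=VK^\top$ and $R_i=\|v_{i,\cdot}\|_2$. By Cauchy–Schwarz, $M_{ij}^2\le\kappa_j\sum_l|K_{jl}|v_{il}^2$, so $\sum_jM_{ij}^2/\kappa_j\le R_i^2$. If $\kappa_j=0$ or $R_i=0$, then $M_{ij}=0$, and we read the corresponding quotients as zero.

Let $Q_{ij}=w_{ij}^{\star2}/(t_j\rho_i)$, with $\rho_i=\rho_i(t)$. Its row sums are $\rho_i$ and its column sums are $2t_j\lambda_j$. The AM–GM inequality gives

$$\begin{aligned}2\Omega(V)+2\langle\lambda,\kappa\rangle&\ge\sum_{i,j}\Big(Q_{ij}\frac{R_i}{\rho_i}+\frac{M_{ij}^2}{\kappa_jR_i}+Q_{ij}\frac{\kappa_j}{t_j}\Big)\\&\ge3\sum_{w_{ij}^\star\ne0}Q_{ij}\Big|\frac{M_{ij}}{w_{ij}^\star}\Big|^{2/3}\\&\ge3\psi(t)-3\Gamma(t)\|M-W^\star\|_{\mathrm F}.\end{aligned}$$

The last line uses $|x|^{2/3}\ge1-|x-1|$ and Cauchy–Schwarz. Since $\langle\lambda,t\rangle=\psi(t)/2$, the lemma follows. ∎

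### B. Proof of Lemma 5

Put $\bar k=m/r$, $\beta=B^3$, and $L=9\beta^2$. By Assumptions 2 and 3, the $r$ numbers $\sum_{i\in\mathcal S}w_{ij}^{\star2}/\|w_{i,\cdot}^\star\|_2$ lie in $[\omega,\beta\omega]$ for some $\omega>0$. Consequently,

$$\omega\sqrt{t_{\min}}\le2t_j^2\lambda_j(t)\le\beta\omega\sqrt{t_{\max}}. \tag{12}$$

*An exchange property.* Suppose that $t_{\max}\ge2$ and $t_{\max}\ge Lt_{\min}$. Move one unit from a largest coordinate to a smallest one. Since $\psi$ is concave in $(1/t_j)_j$, (12) bounds its change by

$$\frac\omega2\Big(\frac{2\beta}{t_{\max}^{3/2}}-\frac1{\sqrt{t_{\min}}\,(t_{\min}+1)}\Big)\le\frac{\omega(2\beta-\sqrt L)}{2t_{\max}^{3/2}}<0,$$

where we used $t_{\min}+1\le t_{\max}$. This proves (a).

*The choice of $t$.* Set

$$\varepsilon=(2\beta L^2)^{-2/3},\qquad\mu_0=\frac{\sqrt\varepsilon\,\omega}{3L^2\bar k^{3/2}},\qquad\mu_1=\frac{\beta L^2\omega}{\bar k^{3/2}},\qquad A=\frac{\mu_1}{\mu_0},$$

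and define

$$J(t,k)=\psi(t)+\sum_j\max\{\mu_0(t_j-k_j),\ \mu_1(t_j-k_j)\}.$$

For fixed $k$, this function diverges as any $t_j$ tends to $0$ or $\infty$, so it has a minimizer $t$. The optimality conditions are

$$\mu_0\le\lambda_j\le\mu_1,\qquad\lambda_j<\mu_1\Rightarrow t_j\le k_j,\qquad\lambda_j>\mu_0\Rightarrow t_j\ge k_j. \tag{13}$$

They give $J(t,k)=\psi(t)+\langle\lambda,t-k\rangle$ and the required bound on the ratio of the $\lambda_j$. Applying (12) at a smallest coordinate gives $t_{\min}\ge\varepsilon\bar k$. It remains to prove $J\ge\psi_m$.

*Integrality.* Let $(t,k)$ minimize $J$ jointly, with $k$ ranging over the nonnegative integer vectors of sum $m$. We show that $t=k$, which implies $\min J=\psi(k)\ge\psi_m$. Let $j_+$ index a largest coordinate of $t$. By (12) and (13),

$$t_{\max}\ge\bar k\quad\Longrightarrow\quad t_{\max}\le k_{j_+}. \tag{14}$$

Suppose that $t_{\max}\ge\max\{2,\bar k\}$. By (14), we may move one unit out of coordinate $j_+$ in both $t$ and $k$, leaving $t-k$ unchanged. The exchange property then forces $t_{\max}<Lt_{\min}$. Now (12) gives $\lambda_j<\mu_1$ for every $j$, so

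$$t_{\max}\ge\max\{2,\bar k\}\quad\Longrightarrow\quad t\le k\ \text{ and }\ t_{\max}\le L\bar k. \tag{15}$$

The bound $t_{\max}\le L\bar k$ also holds when the premise of (15) fails. Together with $t_{\min}\ge\varepsilon\bar k$ and (12), it gives $\lambda_j>\mu_0$ for every $j$. Thus $t\ge k$, and in particular $t_{\max}\ge\bar k$.

If $t_{\max}\ge2$, then (15) gives $t=k$. Otherwise every $k_j$ is at most one, so $m=r$ and $k=(1,\dots,1)$. In that case (14) gives $t=k$. ∎

## Appendix E. Lower bounds and proof of Proposition 2

We use the Gaussian $\ell_1$-quotient property, which goes back to Gluskin and Wojtaszczyk.

**Lemma 6 ([19, Ch. 11]).** *There are absolute constants $c,C>0$ such that the following holds for an $n\times N$ standard Gaussian matrix $Z$ with $N\ge2n$. With probability at least $1-e^{-cn}$, every $h\in\mathbb R^n$ can be written as $h=Zu$ with*

$$\|u\|_1\le C\|h\|_2/\sqrt{\log(eN/n)} .$$

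We also use the following construction. Let $\bar y$ be the mean response, and suppose that $u^\top x_\nu=y_\nu-\bar y$ for all $\nu$. Choose $a\in\{\pm1\}^m$ containing both signs, and set

$$W=ua^\top/m. \tag{16}$$

Choose the biases so large that every neuron is active on every sample, subject to $\sum_la_lb_l=\bar y$. This network interpolates the data.

### A. Proof of Theorem 2(b)

The Gaussian Poincaré inequality gives $\mathrm{Var}\,f^\star\le B^2r$, so w.h.p. $\mathrm{sd}(y)\le2B\sqrt r$. Since $n=O(\log p)$, we have $\log(ep/n)\sim\log p$. Lemma 6 and (16) show that every solution satisfies

$$\Omega(\hat W)\le C'B\sqrt{\frac{rn}{m\log p}}$$

for an absolute constant $C'$.

Each nonzero row of $W^\star$ has norm at least $B^{-1}\sqrt{r/s}$. Lemma 5(a) gives $k_{\max}\le Lm/r$ for every apportionment, so $\psi_m\ge B^{-1}r\sqrt{s/(Lm)}$. Comparing the two bounds proves the claim. ∎

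### B. Proof of Theorem 3

Let $E$ be the matrix with ones in the rows indexed by $\mathcal S$ and zeros elsewhere. The function $\varphi(t)=\mathcal R(tE/(sm))$ is strictly increasing on $[0,\infty)$.

Given any $W$, first take absolute values of its entries. Then average over sign changes of the irrelevant rows, permutations of the relevant rows, and permutations of the columns. Convexity and invariance give

$$\mathcal R(W)\ge\varphi(\|V\|_1).$$

Choose $s$ disjoint blocks of $\lfloor p/s\rfloor$ inputs. By Lemma 6, with probability at least $1-se^{-cn}$, each block supports a linear interpolant of $y-\bar y$ with $\ell_1$ norm at most

$$T=C\,\mathrm{sd}(y)\sqrt{n/\log(p/(sn))}.$$

Let $u$ be the average of these interpolants. It is $T/s$ times a convex combination of vectors having one entry $\pm1$ in each block and zeros elsewhere. The network (16) therefore has penalty at most $\varphi(T)$. Every solution thus satisfies $\varphi(\|\hat V\|_1)\le\varphi(T)$, and so $\|\hat V\|_1\le T$. ∎

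### C. Proof of Proposition 2

*Width $r$.* Let $N_\nu$ count the active true neurons on sample $\nu$. Put $h_\nu=\mathrm{relu}(w_1^{\star\top}x_\nu)/N_\nu$, with $0/0=0$. The preactivations are independent standard Gaussians, so

$$\mathbb Eh_\nu^2=\tfrac12\,\mathbb E\big(1+\mathrm{Bin}(r-1,\tfrac12)\big)^{-2}\le4/r^2 .$$

By Lemma 6, w.h.p. some $u$ supported outside $\mathcal S$ satisfies $u^\top x_\nu=h_\nu$ for all $\nu$, with $\|u\|_1\le C'r^{-1}\sqrt{n/\log p}$.

Multiply $w_1^\star$ by $1-\epsilon$ and add $\epsilon u$ to every neuron. For small $\epsilon>0$, no activation changes on the sample, so the fitted values are unchanged. The penalty changes by $\epsilon(\sqrt r\|u\|_1-r^{3/2})$. This is negative when $n\le c\,rs\log p$, because $s\le2r^3$. Hence the true network is not a solution.

*Width $2r-1$.* At $t=(r,1,\dots,1)$, every $\lambda_j(t)$ equals $1/2$. Since $\psi$ is strictly convex in this example, $t$ is the unique apportionment. Also,

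$$m\Gamma(t)^2=(2r-1)(r^2+r-1)\le4s .$$

Use Lemma 3 with $A=B=1$. Since $\sum_j\kappa_j\le m$, we have $\langle\lambda(t),t-\kappa\rangle\ge0$. Lemma 4, (4), and (9) then give $\Omega(U)\le C'\gamma\sqrt s\,\Omega(U)+o(1)$. Conditions (i) and (ii) of Appendix A hold when $\gamma\sqrt s$ is a sufficiently small absolute constant. ∎
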